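\documentclass[final,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Prob{{\mathbb P}}
\def\Daw{{\mathcal D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{coll}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}
\title{The Fiedler Value of Randomly Sampled Comparison Graphs\\ up to a Vanishing Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In crowdsourced ranking, the pairs to be compared are often drawn at random, and the stability of HodgeRank depends on the Fiedler value of the resulting graph. For $n$ items and average degree $d\asymp\log n$, Osting, Xiong, Xu and Yao located this value with error $O(\sqrt d)$. For dense graphs, a Gumbel law on the scale $\sqrt{n/\log n}$ was proved recently. We show that, from logarithmic to linear degree, the Fiedler value equals an explicit function of the minimal degree up to an additive error tending to zero. The function involves Dawson's integral. The error has exact order $1/\log n$ for sampling \emph{without} replacement and $1/\log n+\sqrt{d/(n\log n)}$ for sampling \emph{with} replacement, and we find its limiting distribution. We also prove that, as comparisons are collected, the Fiedler value rises in steps of size $1+o(1)$ which occur exactly when the minimal degree increases.
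\end{abstract}
\end{frontmatter}

\section{Introduction}

A crowdsourced study of $n$ items rarely controls which pairs its participants compare. The data are therefore modeled by a graph with $m$ random edges, drawn either \emph{with} or \emph{without} replacement. HodgeRank \cite{JLYY} converts such data into scores by least squares, and its sensitivity to noise is the reciprocal of the Fiedler value $\lambda_2$ of the graph.

Osting, Xiong, Xu and Yao \cite[Theorem 1]{OXXY} proved that, for both schemes and average degree $d=p_0\log n$ with $p_0>1$,
\begin{equation}\label{eq:old}
\lambda_2=a\,d+O(\sqrt d),\qquad\text{where } a\in(0,1),\quad p_0(1-a+a\log a)=1,
\end{equation}
with high probability. They treated denser graphs heuristically. Later work on the Erd\H{o}s--R\'enyi graph $G(n,p)$ found Poisson statistics at the edge of the spectrum \cite{Rivier} and, for fixed $p$, a Gumbel law for $\lambda_2$ on the scale $\sqrt{n/\log n}$ \cite{CLO2}.

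All of these results compare $\lambda_2$ with the minimal degree $\delta$. We ask (i) how accurately $\delta$ determines $\lambda_2$, and (ii) which of the collected comparisons actually increase $\lambda_2$. Our answers are as follows.
\begin{enumerate}
\item[i)] For sparse and dense graphs alike, $\lambda_2=\Lambda(\delta)+o(1)$ with an explicit function $\Lambda$. We determine the limit law of the error, which shows that no function of $\delta$ gives an error of smaller order (Theorem \ref{tm}). For dense graphs sampled without replacement, this resolves $\lambda_2$ on a scale finer than the Gumbel scale by a factor $\sqrt{n\log n}$.
\item[ii)] The comparison which raises the minimal degree to $k$ raises $\lambda_2$ by $1+o(1)$. All the comparisons which follow it, before the minimal degree rises again, add only $o(1)$ in total (Theorem \ref{tm2}).
\end{enumerate}

\textbf{Outline}. Section \ref{sec:related} discusses earlier results and the ideas we take from them. Section \ref{sec:analysis} states the lemmas and theorems, and Section \ref{sec:conclusion} lists what remains open. The proofs are in \ref{app:A} and \ref{app:B}.

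\section{Related Work}\label{sec:related}

\subsection{First-order estimates}
The Fiedler value is used as a design criterion for ranking in \cite{OBO}. For $G(n,p)$, the estimate \eqref{eq:old} is due to Kolokolnikov, Osting and von Brecht \cite{KOB}, and \cite{OXXY} extends it to multigraphs. Both papers discard the centered adjacency matrix by the norm bound of \cite{FO}, at a cost of order $\sqrt d$. Comparisons between extreme Laplacian eigenvalues and extreme diagonal entries for more general random matrices appear in \cite{DJ,Bandeira}.

\subsection{Fluctuations at the spectral edge}
Campbell, Luh and O'Rourke proved Gumbel fluctuations for Laplacians with Gaussian \cite{CLO1} and then sub-Gaussian \cite{CLO2} entries. This includes the Fiedler value of $G(n,p)$ for fixed $p$ \cite[Theorem 1.7]{CLO2}.

For sparse graphs, Alt, Ducatez and Knowles \cite{ADK} described an extreme adjacency eigenvalue through the degree of a vertex and, on a finer scale, the size of its second neighborhood. Our statistic $Q_u$ below plays the role of the latter. Rivier's thesis \cite{Rivier} proves Poisson statistics and localization at the edge for the Laplacian of $G(n,p)$, and matches small eigenvalues with vertices of small degree when $d\ge\log n$. (Our account of the thesis follows its abstract and the summary in \cite{DR}, a paper which treats $d<\log n$.) For simple graphs of logarithmic degree, Theorem \ref{tm} should be read as a fixed-budget counterpart of that work, and we claim no priority for the phenomenon there. To our knowledge, the formula with vanishing error across all these densities, the law of its error for dense graphs, and Theorem \ref{tm2} are new.

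\subsection{Methods}
The law of the minimal degree is classical for simple graphs \cite{Bollobas}, and Theorem \ref{tm2} is a spectral analogue of the hitting time theorem for $k$-connectivity \cite{BT}. Our proof uses the self-consistent equation for the free convolution of the Gaussian and semicircle laws \cite{BDJ,HL}. We separate one row from the diagonal by a resolvent expansion, as in \cite{HL,CLO2}. We apply these tools at real energies to a matrix with truncated diagonal, and undo the truncation by the Birman--Schwinger principle.

\section{Analysis of sampling methods}\label{sec:analysis}

Let $A_{ij}$ be the number of comparisons of $i$ with $j$, let $d_i=\sum_jA_{ij}$, and let $L=\diag(d_i)-A$. The HodgeRank scores solve a linear system with matrix $L$. On a connected graph, an error in the right-hand side is amplified by at most $1/\lambda_2$, where $\lambda_2$ is the second smallest eigenvalue of $L$.

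\subsection{Random sampling schemes}
We draw $m$ of the $N=\binom n2$ pairs uniformly, in one of two ways:
\begin{enumerate}
\item $G_0(n,m)$: \emph{with replacement}, for which we set $\theta=0$;
\item $G(n,m)$: \emph{without replacement}, for which we set $\theta=1$.
\end{enumerate}
Put $\ell=\log n$, $p=m/N$, $d=(n-1)p$, and
\[
q=p(1-\theta p),\qquad \sigma^2=(n-1)q,\qquad \kappa=1-2\theta p,\qquad s=\sigma/\sqrt\ell .
\]
The budget $m=m(n)$ may be any sequence such that, for a fixed $\epsilon>0$,
\begin{equation}\label{eq:H}
\sigma^2\ge(1+\epsilon)\log n,\qquad p\le1/\epsilon .
\end{equation}
This covers the range of \eqref{eq:old}, dense graphs, and all densities in between. We write $\delta$ for the minimal degree and $\nu$ for the number of vertices attaining it. The symbols $O_P$ and $o_P$ denote bounds in probability, and $Z$ is a standard normal variable.

\subsection{Fiedler value and minimal degree}
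Let $\pi$ be the Poisson law with mean $d$ if $\theta=0$, and the binomial law $B(n-1,p)$ if $\theta=1$. Define
\[
\mu_k=n\sum_{j\le k}\pi(j),\qquad k_*=\min\{k\colon\mu_k\ge1\},\qquad h_*=d-k_* .
\]
We call a sequence of integers $k=k(n)$ \emph{typical} if $k-k_*=O(s)$.

\begin{lem}\label{lm:deg}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] We have $k_*\asymp d$ and $h_*\asymp\sigma\sqrt\ell$. For some $c_0>0$ and all $|j-k_*|\le c_0h_*$, we have $n\pi(j)\asymp\mu_j/s$ and $\log(\mu_{j+1}/\mu_j)\asymp1/s$.
\item[(b)] If $s\to\infty$, then $h_*\sim\sigma\sqrt{2\ell}$, and $\mu_k\sim e^{\sqrt2(k-k_*)/s}$ for typical $k$.
\item[(c)] For typical $k$, $\Prob(\delta>k)=e^{-\mu_k}+o(1)$. Moreover $\delta=k_*+O_P(s)$ and $\nu=O_P(1)$, and $\Prob(\nu=1)\to1$ if $s\to\infty$.
\end{enumerate}
\end{lem}

To pass from degrees to eigenvalues we use Dawson's integral, normalized as
\[
\Daw(y)=e^{-y^2/2}\int_0^ye^{z^2/2}\,dz={\rm p.v.}\,\E\frac1{y+Z},\qquad \gamma(h)=\frac1\sigma\Daw\Big(\frac h\sigma\Big).
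\]
The two expressions for $\Daw$ agree because both solve $\Daw'=1-y\Daw$ with $\Daw(0)=0$. As $y\to\infty$, $\Daw(y)=y^{-1}+y^{-3}+O(y^{-5})$, and this expansion may be differentiated. With $h=d-k$, set
\begin{align}
\Lambda(k)&=k+p-(\sigma^2-\kappa h)\,\gamma(h),\label{eq:Lambda}\\
\rho(k)^2&=\big(1+(4-6\theta)q\big)\frac{\sigma^2(\sigma^2-\kappa h)}{h^4}+2(1-\theta)\frac{p\,\sigma^2}{h^2}.\label{eq:rho}
\end{align}
The factor $\sigma^2-\kappa h$ equals $k$ if $\theta=0$, and $k(1-p)^2+(n-1-k)p^2$ if $\theta=1$. For typical $k$ it is therefore of order $\sigma^2$, and
\[
\rho(k)\asymp1/\ell+(1-\theta)\sqrt{p/\ell}.
\]

Let $W_{ij}=A_{ij}-p$ for $i\ne j$, let $W_{ii}=0$, and let $x_u=d_u-d=\sum_jW_{uj}$. For a vertex $u$ define
\[
Q_u=\sum_{\substack{i<j\\ i,j\ne u}}W_{ij}(W_{ui}-W_{uj})^2,\qquad Y_u=\sum_jW_{uj}^2-\sigma^2-\kappa x_u,\qquad \zeta_u=\frac{Q_u}{h^2}-\frac{Y_u}h .
\]
In a simple graph, $Q_u$ is the centered number of edges between the neighbors and the non-neighbors of $u$, and $Y_u=0$. In a multigraph, $Y_u$ measures the repeated comparisons at $u$. The next lemma is the main step.

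\begin{lem}\label{lm:main}
Assume \eqref{eq:H}, let $k$ be typical, and condition on $d_1=k$. On the event $\{\delta=k\}$,
\[
\lambda_2=\Lambda(k)+\min_{u\colon d_u=k}\zeta_u+o_P(1/\ell),
\]
and the minimum is $o_P(1)$.
\end{lem}

\begin{lem}\label{lm:clt}
Assume \eqref{eq:H} and fix $1\le r_0\le r$. Let $k_1,\dots,k_r$ be integers in $[0,d]$ with $d-k_u=O(\sigma\sqrt\ell)$, such that $k_1=\dots=k_{r_0}=k$ is typical. Conditionally on $d_u=k_u$ for $u\le r$, the variables $\zeta_u/\rho(k)$, $u\le r_0$, converge in law to independent standard normal variables.
\end{lem}

\subsection{A heuristic estimate of the Fiedler value}
This subsection motivates \eqref{eq:Lambda} and is not used in the proofs. Second-order perturbation theory in $W$ assigns to a vertex $u$ of degree $k$ the eigenvalue
\[
k+p-\sum_{j\ne u}\frac{W_{uj}^2}{h+x_j}.
\]
Replacing $x_j$ by $\sigma Z$ and $\sum_jW_{uj}^2$ by $\sigma^2-\kappa h$ gives $\Lambda(k)$. In a dense graph the higher-order terms are individually large. They cancel because they shift the level of $u$ and the levels of the other vertices by the same amount, up to $O(1)$, which leaves the denominators almost unchanged.

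\subsection{Asymptotic analysis of the Fiedler value}

\begin{thm}\label{tm}
Consider $G_0(n,m)$ or $G(n,m)$ under \eqref{eq:H}. For every $z\in\R$,
\begin{equation}\label{eq:law}
\Prob\left(\frac{\lambda_2-\Lambda(\delta)}{\rho(\delta)}>z\ \Big|\ \delta,\nu\right)-\Prob(Z>z)^{\nu}\longrightarrow0\quad\text{in probability}.
\end{equation}
In particular,
\begin{align*}
G(n,m)\colon\quad&\lambda_2=\delta+1-p-\sigma\Daw\Big(\frac{d-\delta}\sigma\Big)+O_P\Big(\frac1{\log n}\Big),\\
G_0(n,m)\colon\quad&\lambda_2=\delta+1+p-\sigma\Daw\Big(\frac{d-\delta}\sigma\Big)+O_P\Big(\frac1{\log n}+\sqrt{\frac p{\log n}}\Big).
\end{align*}
No function of $(n,m,\delta)$ approximates $\lambda_2$ with $o_P$ in place of $O_P$.
\end{thm}

\textbf{Remark.} The full function $\Daw$ is needed. Keeping only $i$ terms of its expansion creates an error of order $\sigma\ell^{-i-1/2}$, which diverges for every $i$ when $\sigma$ grows like a power of $n$.

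\begin{coll}\label{cor}
The following hold for both schemes.
\begin{enumerate}
\item[(a)] If $m=\lfloor p_0n\log(n)/2\rfloor$ with fixed $p_0>1$, and $a$ is as in \eqref{eq:old}, then
\[
\lambda_2=\delta-\frac{\delta}{d-\delta}+O_P\Big(\frac1{\log n}\Big)=a\,d+\frac{\log\log n}{2\log(1/a)}+O_P(1).
\]
\item[(b)] If \eqref{eq:H} holds and $\sigma^2/\log n\to\infty$, then
\[
\Big(\frac{\sqrt{2\ell}}\sigma(k_*-\lambda_2)-1,\ \frac{\lambda_2-\Lambda(\delta)}{\rho}\Big)
\]
converges in law to a pair of independent variables, the first with distribution function $\exp(-e^{-z})$ and the second standard normal. Here $\rho^2=\frac{1-2p(1-p)}{4\ell^2}$ for $G(n,m)$, and $\rho^2=\frac1{4\ell^2}+\frac p\ell$ for $G_0(n,m)$.
\end{enumerate}
\end{coll}

Thus the Gumbel curve is only the envelope of the law of $\lambda_2$. The law itself concentrates on Gaussian peaks of vanishing width, centered at the points $\Lambda(k)$, which are $1+O(1/\ell)$ apart.

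Now collect comparisons one at a time by either scheme. Let $\lambda_2(m)$ be the Fiedler value after $m$ comparisons, and let $T_k$ be the first time at which the minimal degree equals $k$.

\begin{thm}\label{tm2}
Fix $\epsilon\in(0,1)$ and let $\epsilon\log n\le k\le(1-\epsilon)n$. Then, in probability,
\[
\lambda_2(T_k)-\lambda_2(T_k-1)\to1,\qquad\lambda_2(T_{k+1}-1)-\lambda_2(T_k)\to0 .
\]
\end{thm}

\section{Conclusion}\label{sec:conclusion}
Under random sampling, the number of comparisons received by the least compared item determines the Fiedler value up to $o(1)$, even when that value has order $n$. The two schemes differ in the size of the remaining error: with replacement, repeated comparisons dominate it once $p\gg1/\log n$.

Our results are asymptotic and come without convergence rates. They do not cover the window $d\sim\log n$, the last $(1+o(1))n\log(n)/2$ pairs drawn without replacement, or budgets $m\gg n^2$. Greedy sampling is not analyzed here.

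\appendix
\section{Proof of Theorem \ref{tm}}\label{app:A}

We assume \eqref{eq:H} throughout. Constants $c,C$ may depend on $\epsilon$ and on other fixed parameters. Since the estimates hold along arbitrary sequences, they are uniform in $m$ and in $|k-k_*|\le Ks$ for each fixed $K$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms.

In the \emph{independent model} $\hat\Prob$, the entries $A_{ij}$, $i<j$, are independent with mean $p$, and are Poisson if $\theta=0$ and Bernoulli if $\theta=1$. Each degree has law $\pi$, and $\hat\E|W_{12}|^i=O(q)$ for fixed $i\ge1$. Conditioning on the total number $M$ of edges being $m$ gives our model. We use the local limit theorem: if $M$ is binomial or Poisson and $\Var M\to\infty$, then uniformly in $j$,
\begin{equation}\label{eq:llt}
\hat\Prob(M=j)\le(1+o(1))(2\pi\Var M)^{-1/2},
\end{equation}
with asymptotic equality if $j-\hat\E M=o(\sqrt{\Var M})$. In particular $\hat\Prob(M=m)\ge c/n$.

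We also use \cite[Corollary 3.12 and Remark 3.13]{BvH}. If a symmetric $n\times n$ matrix has independent centered entries bounded by $T$, whose variances sum to at most $\sigma^2$ in each row, then its norm exceeds $C\sigma+t$ with probability at most $ne^{-ct^2/T^2}$. It follows that for every $K$ there is a $C_0$ such that, for large $n$,
\begin{equation}\label{eq:norm}
\Prob\big(\|W\|\le C_0\sigma,\ \max_u|x_u|\le C_0\sigma\sqrt\ell\,\big)\ge1-n^{-K}.
\end{equation}
Indeed, it is enough to prove this under $\hat\Prob$, where the bound on $x_u$ is Bernstein's inequality. For Bernoulli entries take $T=1$. For Poisson entries, truncate at a large constant $T$ if $p\le n^{-1/2}$, and at $T=\ell$ otherwise. Then $T\sqrt\ell=O(\sigma)$, and the truncation changes the law and the mean of each entry by less than any prescribed power of $1/n$.

\begin{proof}[Proof of Lemma \ref{lm:deg}(a) and (b)]
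Since $d\ge(1+\epsilon)\ell$, Chernoff's bound gives $\mu_{\lfloor cd\rfloor}\le ne^{-d(1-c+c\log c)}\to0$ for small $c$. So $k_*\ge cd$. Bernstein's inequality gives $h_*\le C\sigma\sqrt\ell$. Next, $\pi(\lfloor d\rfloor)\asymp1/\sigma$ and
\begin{equation}\label{eq:ratio}
\frac{\pi(j+1)}{\pi(j)}=1+\frac{d-j-(1-\theta p)}{(j+1)(1-\theta p)} .
\end{equation}
This ratio decreases in $j$. For $j\asymp d$ and $2\le d-j\le C\sigma\sqrt\ell$, its logarithm has order $(d-j)/\sigma^2$, so $\pi(j)\ge c\sigma^{-1}e^{-C(d-j)^2/\sigma^2}$. Summing over $\lceil\sigma\rceil$ consecutive values of $j$ gives $h_*\ge c\sigma\sqrt\ell$.

The logarithm of \eqref{eq:ratio} thus has order $1/s$ for $|j-k_*|\le2c_0h_*$, if $c_0$ is small. Comparison with geometric series gives $\mu_j\asymp sn\pi(j)$, and (a) follows.

If $s\to\infty$, the logarithm of \eqref{eq:ratio} is $(1+o(1))(d-j+O(1))/\sigma^2$ for $0\le d-j\le C\sigma\sqrt\ell$. Summing gives $h_*^2\sim2\sigma^2\ell$. The geometric comparison now gives $\mu_{k+1}/\mu_k=1+(\sqrt2+o(1))/s$ for typical $k$, which proves (b).
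\end{proof}

\begin{lem}\label{lm:rows}
Fix $r$, and let $k_1,\dots,k_r$ be integers in $[0,d]$ with $d-k_u=O(\sigma\sqrt\ell)$.
\begin{enumerate}
\item[(a)] $\Prob(d_u=k_u,\ u\le r)\sim\prod_u\pi(k_u)$. Conditionally on this event, the law of $e=(A_{uv})_{u<v\le r}$ has bounded density with respect to its law under $\hat\Prob$.
\item[(b)] Under the same conditioning, if $k_u$ is typical, then $Y_u=O_P(\sqrt q\,\sigma)$ and
\begin{align*}
\textstyle\sum_jW_{uj}^3&=\textstyle\kappa\sum_jW_{uj}^2+o_P(\sigma^2),\\
\textstyle\sum_jW_{uj}^4&=\textstyle(1+(3-6\theta)q)\sum_jW_{uj}^2+o_P(\sigma^2).
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Under $\hat\Prob$, let $\phi_u(e)$ be the density of the law of $(A_{uv})_{v\le r,v\ne u}$ given $d_u=k_u$, relative to its unconditional law. By Bayes' rule,
\[
\hat\Prob(d_u=k_u,\ u\le r\mid e)=\prod_u\pi(k_u)\phi_u(e).
\]
If $i$ is the sum of these $r-1$ entries, the multinomial and hypergeometric formulas give
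\[
\phi_u\le\Big(\frac{k_u}d\Big)^i\exp(rp)\quad(\theta=0),\qquad
\phi_u\le C\Big(\frac{k_u}d\Big)^i\Big(\frac{n-1-k_u}{n-1-d}\Big)^{r-1-i}\quad(\theta=1).
\]
Both bounds are $O(1)$, the second because $d-k_u\le C\sigma^2\le C(n-1-d)$. Since $k_u/(n-1)-p\to0$, the two laws are at total variation distance $o(1)$. Hence $\phi_u\to1$ in probability.

Let $M'$ count the edges inside $J=\{r+1,\dots,n\}$. Conditioning on $M=m$ introduces the further factor $\hat\Prob(M'=m')/\hat\Prob(M=m)$, where
\begin{equation}\label{eq:mprime}
m'-\hat\E M'=\sum_{u\le r}(d-k_u)+\sum_{u<v\le r}W_{uv}=O_P(\sigma\sqrt\ell).
\end{equation}
By \eqref{eq:llt}, this factor is bounded and tends to $1$ in probability. Bounded convergence proves (a).

(b) If $\theta=1$, each off-diagonal entry $w$ of $W$ satisfies $w^2=q+\kappa w$. Hence $Y_u=0$, $w^3=\kappa w^2+qw$ and $w^4=(1-3q)w^2+\kappa qw$. As $qx_u=o(\sigma^2)$, the claim follows.

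Let $\theta=0$, $k=k_u$ and $h=d-k$. Given $e$, the row $(A_{uj})_{j\in J}$ results from throwing $k'=k-O_P(1)$ balls into $n'=n-r$ boxes. Let $\mathcal C_u$ count the pairs of balls sharing a box. Its mean is $\binom{k'}2/n'$, and by pairwise independence its variance is at most its mean. Since $Y_u=\sum_jA_{uj}(A_{uj}-1)-(k^2-h^2)/(n-1)$,
\begin{equation}\label{eq:Y}
Y_u=2\Big(\mathcal C_u-\tbinom{k'}2/n'\Big)+O_P(p\ell)=O_P(\sqrt p\,\sigma).
\end{equation}
Now view $w^3-w^2$ or $w^4-(1+3p)w^2$ as a polynomial $F$ in $w+p$. It has mean zero under the Poisson law with mean $p$. In the basis of falling factorials, its coefficients are bounded and its linear coefficient $F(1)-F(0)$ is $O(p)$. The $i$th factorial moment of $A_{uj}$ differs from $p^i$ by $O(h/n)$ for $i=1$, and by $O(ph/n)$ for $2\le i\le4$. So $\sum_{j\in J}F(A_{uj})$ has mean $O(ph)=o(\sigma^2)$. Its variance is $O(k)$, by the Efron--Stein inequality applied to the balls.
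\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:deg}(c)]
By Lemma \ref{lm:rows}(a) and \eqref{eq:norm}, the $i$th factorial moment of $\#\{u\colon d_u\le k\}$ is $\mu_k^i+o(1)$. Bonferroni's inequalities give $\Prob(\delta>k)=e^{-\mu_k}+o(1)$. Part (a) then gives $\delta=k_*+O_P(s)$, and the first moment gives $\nu=O_P(1)$. The expected number of pairs of vertices with a common degree in $[k_*-Ks,k_*+Ks]$ is $O(1/s)$, which proves the last claim.
\end{proof}

With a fixed budget, the entries of a row are exchangeable but dependent. The next lemma supplies the moment bounds we need for such rows.

\begin{lem}\label{lm:ex}
Let $w$ be a random vector in $\R^{n-1}$. Suppose that its coordinates, apart from at most one which is constant, are exchangeable and have a constant sum. Suppose also that $\E(w_j^2+w_j^4)\le\alpha$ for all $j$, and $\|\E w\|^2\le\alpha\ell$. Then for every deterministic vector $y$ and symmetric matrix $B$,
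\begin{align}
\E(y^Tw)^2&\le C\alpha\ell\|y\|^2,\label{eq:ex1}\\
\E\sum_j(|w_j|+w_j^2)(Bw)_j^2&\le C(\alpha+\alpha^2)\big(\|B\|_F^2+\ell\|B\|^2\big),\label{eq:ex2}\\
\E\Big|w^TBw-\|w\|^2\frac{\tr B}n\Big|&\le C\big(\sqrt\alpha\,\|B\|_F+\alpha\ell\|B\|\big).\label{eq:ex3}
\end{align}
\end{lem}

\begin{proof}
Let $J$ be the set of exchangeable coordinates and $\xi=w-\E w$. Then $\xi$ is supported on $J$ and has sum zero. By H\"older's inequality, all its mixed absolute moments of order $2$, $3$ or $4$ are $O(\alpha)$.

Let $\psi=1$ or $\psi=|w_j|+w_j^2$. We claim that $\E\psi(y^T\xi)^2\le C\alpha\|y\|^2$. Subtracting a constant from $y$ on $J$ leaves $y^T\xi$ unchanged. So, at the cost of a bounded factor in $\|y\|$, we may assume that $y$ sums to zero over $J\setminus\{j\}$. For distinct $i,i'\in J\setminus\{j\}$, exchangeability then gives
\[
\E\psi\Big(\sum_{v\in J\setminus\{j\}}y_v\xi_v\Big)^2=\E\psi(\xi_i^2-\xi_i\xi_{i'})\sum_{v\in J\setminus\{j\}}y_v^2\le C\alpha\|y\|^2 .
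\]
Also $\E\psi\xi_j^2\le C\alpha$, so the claim holds. Adding the contribution of $\E w$ gives \eqref{eq:ex1}. Taking $y$ to be the $j$th row of $B$, summing over $j$, and using $\E\psi\le1+2\alpha$ gives \eqref{eq:ex2}.

Let $P$ be the orthogonal projection onto the vectors supported on $J$ with sum zero. Put $\bar B=\tr(PB)/\tr P=\tr B/n+O(\|B\|/n)$ and $B'=PBP-\bar BP$. By the claim, the expression inside \eqref{eq:ex3} differs from $\xi^TB'\xi$ by $O(\alpha\ell\|B\|)$ in $L^1$. The matrix $B'$ has zero trace and zero row sums, and $\|B'\|_F\le\|B\|_F$. Let $F_1$ and $F_2$ be the sums of the squares of its diagonal and off-diagonal entries. Labeling four elements of $J$ as $1,\dots,4$, we find
\begin{align*}
\E\Big(\sum_iB'_{ii}\xi_i^2\Big)^2&=F_1\,\E(\xi_1^4-\xi_1^2\xi_2^2),\\
\E\Big(\sum_{i\ne j}B'_{ij}\xi_i\xi_j\Big)^2&=2F_2\,\E\xi_1^2\xi_2^2+4(F_1-F_2)\,\E\xi_1^2\xi_2\xi_3+(2F_2-4F_1)\,\E\xi_1\xi_2\xi_3\xi_4 .
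\end{align*}
Both are $O(\alpha\|B\|_F^2)$, which proves \eqref{eq:ex3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:main}]
Write $\Prob_k=\Prob(\cdot\mid d_1=k)$ and $h=d-k$. We will often use
\[
\sigma^2/h^2\asymp1/\ell,\qquad\sigma^2/h\asymp s,\qquad nq\asymp\sigma^2,\qquad c\ell\le h\le C\sqrt{n\ell}.
\]
Let $H=\diag(x_u)-W$. This matrix annihilates the constant vector and equals $L-np$ on its orthogonal complement. Its trace is zero, so its least eigenvalue on that complement is nonpositive. Hence
\begin{equation}\label{eq:shift}
\lambda_2=np+\lambda_{\min}(H).
\end{equation}

\medskip\noindent\textbf{Truncation.}
By Lemma \ref{lm:deg}(a), we can fix $\eta\in(0,1/10)$ so small that $\mu_{\lfloor k+2\eta h\rfloor}\le n^{1/20}$. Set
\begin{gather*}
b=(1-\eta)h,\qquad\tilde x_u=\max(x_u,-b),\qquad\tilde H=\diag(\tilde x_u)-W,\\
S=\{u\colon x_u<-b\},\qquad S'=\{u\colon x_u<-(1-2\eta)h\}.
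\end{gather*}
Let $\Omega$ be the event that the bounds in \eqref{eq:norm} hold (with $K=3$), that $\sum_ux_u^4\le n\sigma^4\sqrt\ell$, and that $|S'|\le n^{1/10}$.

Let $u\ne1$. Under $\Prob_k$, the law of $(A_{uj})_{j\ne1,u}$ has bounded density with respect to the independent model, by \eqref{eq:llt}. So does the law of $A_{u1}$, by the bound on $\phi_1$ above. Therefore
\begin{equation}\label{eq:bulk}
\E_kx_u^4\le C\sigma^4,\qquad\E_k\Big|\sum_jW_{uj}^2-\sigma^2\Big|\le C\sigma .
\end{equation}
Lemma \ref{lm:rows}(a) and \eqref{eq:norm} give $\Prob(d_1=k)\asymp1/(ns)$ and $\E_k|S'|\le Cn^{1/20}$. Markov's inequality now shows that $\Prob_k(\Omega)\to1$.

Let $t=h+O(s)$ be deterministic. On $\Omega$, all eigenvalues of $\tilde H+t$ have order $h$. Put $R=(\tilde H+t)^{-1}$ and $g=\tr R/n$. For a vertex $u$, let $w=(W_{uj})_{j\ne u}$, let $\tilde H'$ be $\tilde H$ without row and column $u$, and put
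\[
R'=(\tilde H'+t)^{-1},\qquad\Sigma_u=\Sigma_u(t)=w^TR'w .
\]
The Schur complement formula and $\|w\|\le\|W\|$ give, on $\Omega$,
\begin{equation}\label{eq:schur}
\begin{gathered}
R_{uu}=\frac1{t+\tilde x_u-\Sigma_u}\asymp\frac1h,\qquad R_{ju}=R_{uu}(R'w)_j,\\
0\le\Sigma_u\le Cs,\qquad|\partial_t\Sigma_u|=\|R'w\|^2\le C/\ell .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Expansion for one row.}
Let $\E'$ denote expectation restricted to $\Omega$, either under $\Prob_k$ or, for $u\ne1$, under $\Prob_k(\cdot\mid d_u=k')$ with $0\le d-k'\le C_0\sigma\sqrt\ell$. We claim that
\begin{gather}
\E'\Big|\Sigma_u-\|w\|^2g+\frac{Q_u+\sum_jw_j^3}{t^2}\Big|\le C\ell^{-5/4},\label{eq:row}\\
\E'\Big(|Q_u|+\sum_j|w_j|^3\Big)\le C\sigma^2.\label{eq:row2}
\end{gather}

Condition further on the graph with $u$ deleted, on $d_u$, and on $A_{u1}$. Only values of these data that are compatible with $\Omega$ matter. For such values, $w$ satisfies the hypotheses of Lemma \ref{lm:ex} with $\alpha=C(q+W_{u1}^2+W_{u1}^4)$. Indeed, the entries $A_{uj}$ with $j\ne1,u$ are exchangeable binomial or Bernoulli variables with mean $p+O(h/n)$, and $h/n=O(q)$. By the bounded densities above and in Lemma \ref{lm:rows}(a), the mean of $\alpha+\alpha^2$ is $O(q)$ under each of the measures in question.

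The following objects are fixed by this conditioning. Let $W^\circ$ be $W$ without row and column $u$, and let $x^\circ_j=x_j-w_j$ be its row sums. Define
\begin{gather*}
H^\circ=\diag(x_j^\circ)-W^\circ,\qquad\tilde H^\circ=\diag(\max(x_j^\circ,-b))-W^\circ,\\
R^\circ=(\tilde H^\circ+t)^{-1},\qquad S^\circ=\{j\ne u\colon x_j^\circ<p-b\}.
\end{gather*}
Note that $Q_u=w^TH^\circ w$ and $\tr H^\circ=-2x_u$. On $\Omega$ we have $|x_j-x_j^\circ|\le C_0\sigma=o(h)$. So compatibility with $\Omega$ implies $|S^\circ|\le n^{1/10}$ and
\[
\|W^\circ\|\le C\sigma,\quad\|x^\circ\|\le C\sigma\sqrt n,\quad\max_j|x^\circ_j|\le Ch,\quad\sum_j(x_j^\circ)^4\le Cn\sigma^4\sqrt\ell .
\]
Set
\[
B_1=R^\circ-\frac1t=-\frac{\tilde H^\circ R^\circ}t,\qquad B_2=B_1+\frac{H^\circ}{t^2}=\frac{(\tilde H^\circ)^2R^\circ+H^\circ-\tilde H^\circ}{t^2}.
\]
The spectral norms of $R^\circ$, $B_1$ and $B_2$ are $O(1/h)$. Since $|\max(x,-b)-x|\le x^2/b$, the bounds above also give
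\[
\|R^\circ\|_F\le\frac{C\sqrt n}h,\qquad\|B_1\|_F\le\frac{C\sigma\sqrt n}{h^2},\qquad\|B_2\|_F\le\frac{C\sigma^2\sqrt n\,\ell^{1/4}}{h^3}.
\]
Likewise $\|H^\circ\|\le Ch$ and $\|H^\circ\|_F\le C\sigma\sqrt n$. Hence \eqref{eq:row2} follows from \eqref{eq:ex3} with $B=H^\circ$ and the moment bounds on $w$.

The matrix $\Delta=\tilde H'-\tilde H^\circ$ is diagonal, with $|\Delta_{jj}|\le|w_j|$. Since $w_j\ge-p$, we have $\Delta_{jj}=w_j$ for $j\notin S^\circ$, and $S\setminus\{u\}\subset S^\circ$. With $y=R^\circ w=w/t+B_1w$, the resolvent identity gives
\[
\Sigma_u=w^TR^\circ w-y^T\Delta y+y^T\Delta R'\Delta y .
\]
The last term is at most $Ch^{-1}\sum_jw_j^2y_j^2$, so by \eqref{eq:ex2} its mean is $O(1/(h\ell))=O(\ell^{-2})$.

For the middle term, \eqref{eq:ex2} gives $\E'\sum_j|w_j|(B_1w)_j^2\le C\ell^{-2}$. Also $\E'\sum_j|w_j|^3/t^2\le C/\ell$, and the indices in $S^\circ$ contribute only $O(n^{-9/10})$ to this sum. The Cauchy--Schwarz inequality bounds the cross term, and we obtain
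\[
\E'\Big|y^T\Delta y-t^{-2}\sum_jw_j^3\Big|\le C\ell^{-3/2}.
\]

The first term equals $\|w\|^2/t-Q_u/t^2+w^TB_2w$. By \eqref{eq:ex3}, we may replace $w^TB_2w$ by $\|w\|^2\tr B_2/n$ with mean error $O(\ell^{-5/4})$. It remains to compare traces. On $\Omega$,
\begin{align*}
\tr R-\tr R'&=R_{uu}(1+\|R'w\|^2)=O(1/h),\\
|\tr R^\circ-\tr R'|&\le\frac{|\tr\Delta|}{t^2}+\|\Delta\|_F\,\|R'R^\circ-t^{-2}\|_F\le\frac{Cn^{1/20}}h+\frac{C\sigma^2\sqrt n}{h^3}.
\end{align*}
Here we used $|\tr\Delta|\le|x_u|+2|S^\circ|^{1/2}\|w\|$, and that $R'-1/t$ obeys the same bounds as $B_1$. Since $\|w\|^2/n\le Cq$, it follows that $\|w\|^2(1/t+\tr B_2/n)=\|w\|^2g+O(\ell^{-3/2})$. This proves \eqref{eq:row}.

\medskip\noindent\textbf{An average over the degrees.}
Put $\omega=h-\kappa$. We show that, under $\Prob_k$,
\begin{equation}\label{eq:avg}
\frac1n\sum_u\frac1{\omega+\tilde x_u}=\gamma(\omega)+o_P(h^{-2}).
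\end{equation}
Let $\chi$ be a smooth cutoff on the scale $h$, equal to $1$ for $x\ge-b$ and to $0$ for $x\le-(1-\eta/2)h$. Then $\varphi(x)=\chi(x)/(\omega+x)$ satisfies $|\varphi^{(i)}|\le Ch^{-1-i}$ for $i\le3$. The function $f(x)=\varphi(x)-\varphi(0)-\varphi'(0)x$ therefore satisfies
\begin{equation}\label{eq:f}
|f(x)-f(x')|\le Ch^{-3}(|x|+|x'|)|x-x'| .
\end{equation}
Since $\sum_ux_u=0$, the left side of \eqref{eq:avg} is $\varphi(0)+n^{-1}\sum_uf(x_u)+O(|S|/(nh))$. The last term is $o(h^{-2})$ on $\Omega$.

We now couple with the independent model. Realize the graph on $\{2,\dots,n\}$ as the first $m-k$ edges of a sampling sequence. Take instead its first $M'$ edges, for an independent Poisson or binomial $M'$ with mean $p\binom{n-1}2$, and add an independent first row. This is the independent model; call its centered degrees $\hat x_u$. As $\E(M'-m+k)^2=O(n^2)$, we have $\E(x_u-\hat x_u)^2=O(1)$ for $u\ne1$. By \eqref{eq:f} and \eqref{eq:bulk}, replacing $x_u$ by $\hat x_u$ changes the average of $f$ by $O_P(\sigma/h^3+1/(nh))=o_P(h^{-2})$.

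Resampling one entry changes $\sum_uf(\hat x_u)$ by a variable with second moment $O(q\sigma^2/h^6)$. By the Efron--Stein inequality, the average has standard deviation $O(\sigma/h^3)=o(h^{-2})$. Its mean is $\E\varphi(\hat x_1)-\varphi(0)$. Replacing the summands of $\hat x_1$ by Gaussians one at a time gives
\[
|\E\varphi(\hat x_1)-\E\varphi(\sigma Z)|\le Cnq\,h^{-4}=o(h^{-2}).
\]
Finally, $\gamma(\omega)-\E\varphi(\sigma Z)={\rm p.v.}\,\E[(1-\chi(\sigma Z))/(\omega+\sigma Z)]$. On the interval $|x+\omega|\le\eta h/4$ we use symmetry and the derivative of the Gaussian density, and elsewhere we use the Gaussian tail. This gives the bound $C\ell^{3/2}h^{-1}e^{-b^2/2\sigma^2}$. If $s\le\ell$, then $h=O(\ell^2)$ and the exponential is at most $n^{-c}$. If $s>\ell$, the exponential is at most $n^{-4/5}$ by Lemma \ref{lm:deg}(b). In both cases the bound is $o(h^{-2})$, and \eqref{eq:avg} follows.

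\medskip\noindent\textbf{The self-consistent equation.}
Take $t=t_0:=\omega+\sigma^2\gamma(\omega)$. By \eqref{eq:schur}, on $\Omega$,
\[
\Big|R_{uu}-\frac1{\omega+\tilde x_u}\Big|\le\frac C{h^2}\Big(|\Sigma_u-\sigma^2g|+\sigma^2|g-\gamma(\omega)|\Big).
\]
By \eqref{eq:bulk}, \eqref{eq:row} and \eqref{eq:row2}, the average of $|\Sigma_u-\sigma^2g|$ over $u$ is $o_P(1)$; the vertex $1$ contributes $O(s/n)$. Averaging the last display and using \eqref{eq:avg}, we get $|g-\gamma(\omega)|\le C\ell^{-1}|g-\gamma(\omega)|+o_P(h^{-2})$. Therefore
\begin{equation}\label{eq:g}
g=\gamma(\omega)+o_P(h^{-2})=\gamma(h)+\kappa h^{-2}+o_P(h^{-2}).
\end{equation}

\medskip\noindent\textbf{The vertices of low degree.}
Define $\tau_u=-x_u+\Sigma_u(t_0)$ and $j_u=d_u-k$. By \eqref{eq:schur}, there is a constant $K'$ such that, on $\Omega$, $\tau_u\le t_0-j_u/2$ whenever $j_u>K's$.

The set $U=\{u\colon0\le j_u\le K's\}$ has bounded expected size under $\Prob_k$. So, by a union bound, the estimates in probability given by \eqref{eq:row}, \eqref{eq:row2} and Lemma \ref{lm:rows}(b) hold for all $u\in U$ at once. Insert \eqref{eq:g} into \eqref{eq:row} and use $t_0\sim h$. The term $\kappa\|w\|^2/h^2$ cancels the sum of cubes, leaving
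\[
\Sigma_u(t_0)=\|w\|^2\gamma(h)-Q_u/h^2+o_P(1/\ell).
\]
Here $\|w\|^2=\sigma^2-\kappa h+\kappa j_u+Y_u$, and $Y_u(\gamma(h)-1/h)=O_P(\ell^{-3/2})$. Thus, for all $u\in U$,
\[
\tau_u=np-\Lambda(k)-\zeta_u-j_u(1-\kappa\gamma(h))+o_P(1/\ell),\qquad\zeta_u=o_P(1).
\]
Also $np-\Lambda(k)=t_0+O(1/\ell)$. From now on we work on $\{\delta=k\}$, and set $\tau=\max_{u\in S}\tau_u$. We have shown that
\begin{equation}\label{eq:tau}
\tau=np-\Lambda(k)-\min_{u\colon d_u=k}\zeta_u+o_P(1/\ell)=t_0+o_P(1),
\end{equation}
and that, with high probability, $\tau_u\le\tau-j_u/3$ for all $u\in S$.

\medskip\noindent\textbf{Removing the truncation.}
Let $V=\diag(\tilde x_u-x_u)$, so that $H=\tilde H-V$. Regard $\Gamma=V^{1/2}RV^{1/2}$ as a matrix indexed by $S$. On $\Omega$, the matrix $H+t$ is positive semidefinite if and only if $I-\Gamma$ is. By \eqref{eq:schur}, for $|t-t_0|\le1$,
\begin{equation}\label{eq:diag}
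1-\Gamma_{uu}=R_{uu}\big(t-\tau_u+O(|t-t_0|/\ell)\big).
\end{equation}
For distinct $j,u\in S$ we have $|\Gamma_{ju}|\le C|(R'w)_j|$ and $j\in S^\circ$. Since $R'w=R^\circ w-R^\circ\Delta R'w$ and $\|R'w\|\le1$,
\[
(R'w)_j^2\le2(R^\circ w)_j^2+2\sum_i(R^\circ_{ji})^2w_i^2 .
\]
By \eqref{eq:ex1}, the right side has conditional mean $O(\alpha\ell/h^2)$. Sum over $j\in S^\circ$, and then over $u$ and the degrees which place $u$ in $S$. The off-diagonal part $\Gamma^{\rm off}$ of $\Gamma$ then satisfies $\E_k[\|\Gamma^{\rm off}\|_F^2;\Omega]\le Cq\ell n^{3/20}/h^2$. Hence, with high probability,
\begin{equation}\label{eq:off}
h\|\Gamma^{\rm off}\|\le n^{1/10}\sqrt q\qquad\text{for all }t\in t_0+\ell^{-2}\mathbb Z\text{ with }|t-t_0|\le1 .
\end{equation}

Fix $\epsilon'>0$. At $t=\tau-\epsilon'/\ell$, \eqref{eq:tau} and \eqref{eq:diag} show that $I-\Gamma$ has a negative diagonal entry with high probability. So $-\lambda_{\min}(H)>\tau-\epsilon'/\ell$.

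Next take a point $t$ of the grid in \eqref{eq:off} lying in $[\tau+\epsilon'/\ell,\tau+2\epsilon'/\ell]$. With high probability, $h(1-\Gamma_{uu})\ge c(\epsilon'/\ell+j_u)$ for all $u\in S$. We check that $I-\Gamma$ is positive definite.

\emph{Case 1: $q\le n^{-1/2}$.} The bound in \eqref{eq:off} is $o(1/\ell)$, so the diagonal dominates.

\emph{Case 2: $q>n^{-1/2}$.} The expected number of $u\ne1$ with $0\le j_u\le s/\ell$ is $O(1/\ell)$, so we may assume there are none. Since $n^{1/10}\sqrt q=o(s/\ell)$, the block of $h(I-\Gamma)$ on $S\setminus\{1\}$ has least eigenvalue at least $cs/\ell$. Its Schur complement is at least $c\epsilon'/\ell-Cn^{1/5}q\ell/s$, which is positive because $q/s=O(\sqrt{\ell/n})$.

In both cases $-\lambda_{\min}(H)\le\tau+2\epsilon'/\ell$. Thus $-\lambda_{\min}(H)=\tau+o_P(1/\ell)$, and the lemma follows from \eqref{eq:shift} and \eqref{eq:tau}.
\end{proof}

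\begin{proof}[Proof of Lemma \ref{lm:clt}]
We use the notation of Lemma \ref{lm:rows}. Given the degrees and $e$, the rows $(A_{uj})_{j\in J}$, $u\le r$, and the graph on $J$ are independent uniform samples of prescribed sizes.

\medskip\noindent\textbf{The variables $Q_u$.}
We first discard the pairs that are not contained in $J$. Pairs inside $\{1,\dots,r\}$ contribute $O_P(1)$ to $Q_u$. For $v\le r$ with $v\ne u$, consider $\sum_{j\in J}W_{vj}(W_{uv}-W_{uj})^2$. Under a uniform permutation of row $v$, its mean is $O_P(qh)$ and its variance is $O_P(q\sigma^2)$, by Lemma \ref{lm:rows}. All these terms are $o_P(\sigma^2)$.

Now condition on the first $r$ rows, and fix a unit vector $(c_u)_{u\le r_0}$. Up to $o_P(\sigma^2)$,
\[
\sum_uc_uQ_u=\sum_{\substack{i<j\\ i,j\in J}}W_{ij}\beta_{ij},\qquad\beta_{ij}=\sum_uc_u(W_{ui}-W_{uj})^2 .
\]
Apart from a constant, this is the sum of the weights $\beta_{ij}$ over a uniform sample of $m'$ pairs. By \eqref{eq:mprime}, its mean is $O_P(qh)=o_P(\sigma^2)$, and its variance is $(1+o_P(1))Nq$ times the empirical variance of the weights.

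To compute the latter, let $\xi,\xi'$ be two of the rows, restricted to $J$ and centered, and let $\langle\cdot\rangle$ denote the average over $J$. For independent uniform $i,j\in J$, the covariance of $(\xi_i-\xi_j)^2$ and $(\xi'_i-\xi'_j)^2$ is
\[
2\big(\langle\xi^2\xi'^2\rangle-\langle\xi^2\rangle\langle\xi'^2\rangle\big)+4\langle\xi\xi'\rangle^2 .
\]
For different rows this is $o_P(q)$. Indeed, under a uniform permutation of one row, both the bracket and $\langle\xi\xi'\rangle$ have mean zero and variance $O_P(q^2/n)$. For equal rows, Lemma \ref{lm:rows}(b) shows that it is
\[
2\langle\xi^4\rangle+2\langle\xi^2\rangle^2=\frac2n\big(1+(4-6\theta)q\big)(\sigma^2-\kappa h)+o_P(q).
\]
Excluding $i=j$ changes these covariances by $O_P(q/n)$. The variance of the sample sum is therefore asymptotic to
\[
v_Q:=\big(1+(4-6\theta)q\big)\sigma^2(\sigma^2-\kappa h)\asymp\sigma^4 .
\]
Moreover $\max|\beta_{ij}|\le C\max_{u\le r_0}(\sum_jW_{uj}^4)^{1/2}=O_P(\sigma)$. A sample sum is asymptotically normal when the largest centered weight is negligible compared with its standard deviation. This is Lindeberg's theorem for sampling with replacement, and the Erd\H{o}s--R\'enyi--H\'ajek theorem \cite{Hajek} for sampling without replacement. So the variables $Q_u/\sqrt{v_Q}$ tend to independent standard normals, asymptotically independently of the rows. This proves the lemma for $\theta=1$.

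\medskip\noindent\textbf{The variables $Y_u$.}
Let $\theta=0$. Passing to subsequences, we may assume that $p\ell\to0$ or $p\ell\ge c$. In the first case $Y_u/h=o_P(1/\ell)$ by \eqref{eq:Y}, and the second term of \eqref{eq:rho} is negligible.

In the second case $\binom{k'}2/n'\sim p\sigma^2/2\to\infty$. We use \cite[Theorem 1.2]{BDM}: if the vertices of a graph with $E$ edges are colored independently and uniformly with $n'\to\infty$ colors, and $E/n'\to\infty$, then the number of monochromatic edges is asymptotically normal with mean and variance $E/n'$. Apply this to the complete graph on the balls. By \eqref{eq:Y}, the variables $Y_u/\sqrt{2p\sigma^2}$ tend to independent standard normals. They are functions of the rows, so they are asymptotically independent of the $Q_u$. Adding variances gives \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm}]
Fix $r\ge1$ and let $k$ be typical. Condition on $d_1=\dots=d_r=k$. Let $\mathcal N$ count the vertices $u>r$ with $d_u\le k$, and let $\mathcal E$ be the event that $\zeta_u>z\rho(k)$ for all $u\le r$. By Lemmas \ref{lm:clt} and \ref{lm:rows}(a) and \eqref{eq:norm}, for each fixed $i\ge0$,
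\[
\E\big[\mathcal N(\mathcal N-1)\cdots(\mathcal N-i+1)\mathbf 1_{\mathcal E}\big]=\mu_k^i\,\Prob(Z>z)^r+o(1).
\]
Apply Bonferroni's inequalities and remove the conditioning. This gives
\[
\Prob\Big(\delta=k,\ \nu=r,\ \min_{u\colon d_u=k}\zeta_u>z\rho(k)\Big)=\frac{(n\pi(k))^r}{r!}e^{-\mu_k}\,\Prob(Z>z)^r+o(1/s).
\]
The same argument without $\mathcal E$ gives this formula for $z=-\infty$.

Let $\mathcal B\subset\{\delta=k\}$ be an event invariant under relabeling of the vertices. Then $\Prob(\mathcal B)\le n\Prob(d_1=k)\Prob_k(\mathcal B)\le C\Prob_k(\mathcal B)/s$. Since $\rho(k)\ge c/\ell$ and the normal law is continuous, Lemma \ref{lm:main} lets us replace the minimum above by $\lambda_2-\Lambda(k)$, with error $o(1/s)$. Sum the absolute errors over $|k-k_*|\le Ks$ and $r\le K$, and then let $K\to\infty$ using Lemma \ref{lm:deg}(c). This proves \eqref{eq:law}.

The two displayed formulas follow because $\nu=O_P(1)$ and $h\gamma(h)=1+O(1/\ell)$. The limit laws in \eqref{eq:law} are continuous, so the convergence is uniform in $z$. Hence an interval of length $o(\rho(k_*))$ determined by $(n,m,\delta)$ contains $\lambda_2$ with probability $o(1)$, which is the last assertion.
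\end{proof}

\section{Proofs of Corollary \ref{cor} and Theorem \ref{tm2}}\label{app:B}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Here $s\asymp1$ and $h\asymp\ell$, so $\Lambda(k)=k-k/h+O(1/\ell)$ for typical $k$. For integers $j=ad+O(\log\ell)$, Stirling's formula and \eqref{eq:ratio} give $\mu_j\asymp n\pi(j)\asymp\ell^{-1/2}a^{ad-j}$. Thus $k_*=ad+\log\ell/(2\log(1/a))+O(1)$. Now apply Theorem \ref{tm} and Lemma \ref{lm:deg}(c).

(b) By Lemma \ref{lm:deg}, $\sqrt2(k_*-\delta)/s$ converges to the Gumbel law and $\Prob(\nu=1)\to1$. For typical $k$ we have $k-\Lambda(k)\sim s/\sqrt2$ and $\rho(k)\sim\rho$. The joint convergence follows because \eqref{eq:law} holds conditionally on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm2}]
Regard $\mu_k$ as a decreasing function of the real parameter $p$, and let $p_1$ solve $\mu_k=1$. Stirling's formula and Chernoff's bound give $(1+c)\ell/n\le p_1\le1-\epsilon/2$. Let $s$ take its value at $p_1$, and consider the window $|p-p_1|\le Ks/n$. It contains $O(ns)$ budgets $m$, all satisfying \eqref{eq:H} with a smaller constant. In this window, \eqref{eq:ratio} gives
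\[
-\partial_p\log\mu_k=q^{-1}\hat\E[d-d_1\mid d_1\le k]=q^{-1}(d-k+O(s))\asymp n/s ,
\]
with constants independent of $K$ for large $n$. So $k-1$ and $k$ are typical throughout the window. By Lemma \ref{lm:deg}, the window contains $T_k-1$ and $T_{k+1}$ with probability as close to one as we wish, if $K$ is large.

Write $\Lambda_m$ for \eqref{eq:Lambda} at budget $m$. Fix $\epsilon'>0$ and $j\in\{k-1,k\}$. Let $\mathcal B_m$ be the event that, at time $m$, $\delta=j$ and $|\lambda_2-\Lambda_m(j)|>\epsilon'$. By Lemma \ref{lm:main}, uniformly in the window,
\[
\E[\nu\mathbf 1_{\mathcal B_m}]=n\Prob(d_1=j)\Prob_j(\mathcal B_m)=o(1/s).
\]
Condition on the graph at time $m$. If $T_{j+1}=m+1$, the next edge must meet any specified vertex of minimal degree, which has probability $O(1/n)$. If $T_j=m$, the last edge must meet some vertex of degree $j$. That edge is uniform among the $m$ edges present, so this has probability at most $\nu j/m\le2\nu/n$.

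Summing over the window, the probability that $\mathcal B_m$ occurs at $m=T_j$ or $m=T_{j+1}-1$ is $O(ns)\cdot O(1/n)\cdot o(1/s)=o(1)$. Hence $\lambda_2(m)=\Lambda_m(\delta)+o_P(1)$ at each of the times $T_k-1$, $T_k$ and $T_{k+1}-1$. At these times $\delta$ equals $k-1$, $k$ and $k$, respectively.

With $y=(d-k)/\sigma\asymp\sqrt\ell$, we have $\Lambda_m(k)=k+p-\sigma\Daw(y)+\kappa y\Daw(y)$. Differentiation gives $\partial_k\Lambda=1+O(1/\ell)$ and $\partial_m\Lambda=O(1/(n\ell))$ in the window. This proves the first limit. The expected number of times in the window at which $\delta=k$ is $O(ns)\cdot O(1/s)$, so $T_{k+1}-T_k=O_P(n)$. Thus $\Lambda_m(k)$ changes by $O_P(1/\ell)$ between $T_k$ and $T_{k+1}-1$, which proves the second limit.
\end{proof}

\end{document}
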